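# Recurrence Governs Replay-Free Federated Domain-Incremental Learning: Minimax Task-Uniform Rates for Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learner that keeps no raw data can use a task only while it is present, and only through the clients that take part. We determine how close such a learner can get to a stationary point of the loss over all tasks. The task order is arbitrary. Client sampling is independent across rounds, but its law may change over time and may correlate clients in any way. For $L$-smooth non-convex losses with initial gap $\Delta$, the answer is governed by the *recurrence* $R$ of the schedule, a number defined by a linear mean-estimation problem. We show that (i) the minimax squared gradient norm is $L\Delta/R$ up to logarithmic factors for every schedule, with a corresponding formula for stochastic gradients; and (ii) for every deterministic schedule, under mean-square smoothness and exact gradients, it is $\Theta(L\Delta/R)$ with universal constants. The upper bound in (i) is attained by LADDER, which keeps logarithmically many server-side anchors. The lower bounds hold for randomized learners with unlimited memory and any finite amount of local computation.

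## 1. Introduction

Continual learning asks one model to serve a sequence of tasks, and federated learning asks it to serve a population of clients. Federated domain-incremental learning (FDIL) makes both demands at once. Its objective is a sum over all task–client pairs, yet each round exposes only a few of them, and the learner does not choose which.

Xu and Li (2026) proposed measuring progress by the gradient of the all-task loss, a criterion they call *task-uniform convergence*. They analyzed SPECIAL, a replay-free method with one server-side anchor. Their bound is a vanishing term plus a residual of at least $2KB^2$, where $K$ is the number of tasks and $B$ bounds the gradients. It therefore leaves open when the all-task gradient can be driven to zero, and how fast.

Finite-sum optimization answers this for uniform sampling (Fang et al., 2018; Zhou and Gu, 2019; Peng et al., 2026). For general access patterns, it offers upper bounds in terms of delays or return times (Gu et al., 2021; Even, 2023; Powell and Lyu, 2024). These statistics can be polynomially too pessimistic. We ask:

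> *Given a task order and a participation pattern, what is the best task-uniform rate that any replay-free method can achieve?*

Our answer assigns to each window of rounds a *precision*, which measures how well its participants can estimate a population mean. The *recurrence* $R$ is the least total precision of a partition of the timeline into windows, with no window charged more than its length. We make three contributions.

- **A minimax rate for every schedule.** The optimal error is $L\Delta/R$ up to logarithmic factors (Corollary 4.6). The characterization covers task order, partial participation and gradient noise together. To our knowledge it is the first of this generality for smooth local losses.
- **An exact rate for every deterministic schedule.** Under mean-square smoothness and exact gradients the logarithms disappear, and $R$ has an explicit combinatorial form (Theorem 4.7).
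- **Consequences for FDIL.** We obtain the optimal rate, up to constants, for tasks that return in rotation. If tasks never return, no method converges (Section 5).

## 2. Problem Formulation

### 2.1 FDIL on a Schedule

We call a task–client pair a *source*. Let $\Omega$ be a finite set of sources with losses $f_a:\mathbb R^d\to\mathbb R$ and weights $p_a\in(0,1/2]$ summing to one. The objective is
$$F(\theta)=\sum_{a\in\Omega}p_af_a(\theta).$$
In FDIL with $K\ge2$ tasks and $M$ clients, $\Omega=[K]\times[M]$ with uniform weights. Then $F$ is the cumulative loss $f_{1:K}$ of Xu and Li divided by $K$.

A **schedule** is a sequence $A_1,\dots,A_T$ of independent random subsets of $\Omega$ with known laws. Here $T$ counts the rounds of all tasks. Deterministic schedules are a special case.

In round $t$, each source $a\in A_t$ receives everything observed in earlier rounds and makes $E$ successive adaptive calls. A call draws a fresh sample $\xi$ and returns stochastic gradients $g_a(\theta,\xi)$ at up to $Q$ chosen points. The server may store all answers, and it outputs $\hat\theta$ after round $T$. The learner may be randomized, and $Q$ is any finite number independent of $d$. It is *replay-free* in that absent sources cannot be queried. FedAvg and SPECIAL are examples with $Q=1$.

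### 2.2 Precision and Recurrence

For a family $z=(z_a)_{a\in\Omega}$ of Euclidean vectors, write
$$\bar z=\sum_ap_az_a,\qquad \|z\|_\infty=\max_a\|z_a\|,\qquad \|z\|_2^2=\sum_ap_a\|z_a\|^2 .$$
Fix $\star\in\{2,\infty\}$. Results hold for both choices unless we say otherwise.

A *window* $I$ is an interval of rounds, with observations $O_I=\{(t,a):t\in I,\ a\in A_t\}$. A *rule* $w$ assigns real weights to $O_I$ as a function of $(A_t)_{t\in I}$. Its error $e(w)$ and noise gain $\nu(w)$ are given by
$$e(w)^2=\sup_{\|z\|_\star\le1}\mathbb E\Big\|\sum_{O_I}w_{t,a}z_a-\bar z\Big\|^2,\qquad \nu(w)^2=\mathbb E\sum_{O_I}w_{t,a}^2 .$$
For a noise level $\kappa\ge0$, define the **precision** of $I$ and the **recurrence** of the schedule by
$$\pi_\kappa(I)=\sup\{1/e(w):\kappa\,\nu(w)\le1\},\qquad R_\kappa=\min_{I_1,\dots,I_W}\sum_{j=1}^W\min\{|I_j|,\pi_\kappa(I_j)\}. \tag{1}$$
The minimum runs over partitions of $[T]$ into windows. The rule $w=0$ gives $\pi_\kappa\ge1$, so $1\le R_\kappa\le T$.

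For a deterministic schedule, let $\mu(I)$ be the total weight of the sources absent throughout $I$. Then
$$\pi_0(I)=\mu(I)^{-1}\quad(\star=\infty),\qquad \pi_0(I)=\mu(I)^{-1/2}\quad(\star=2). \tag{2}$$
Indeed, giving total weight $p_a$ to each observed source attains these values. A family that is constant on the absent sources and zero elsewhere shows that no rule does better.

## 3. The LADDER Algorithm

LADDER (*Layered Anchors for Dyadic Difference Estimation without Replay*) groups rounds into consecutive *phases* and takes one gradient step per phase. It uses nested variance reduction (Zhou et al., 2020), with anchors spaced as in an exponential histogram (Datar et al., 2002). The phases are chosen from the schedule so that any $r$ consecutive phases have precision at least $r$ (Lemma B.2).

**Server-side anchors.** For a positive multiple $s$ of $2^\ell$, let $\mathrm{prev}_\ell(s)$ be the largest multiple of $2^{\ell+1}$ strictly below $s$. *Job* $(\ell,s)$ runs in phases $s,\dots,s+2^\ell-1$ and estimates $\nabla F(\theta_s)-\nabla F(\theta_{\mathrm{prev}_\ell(s)})$. Each available source reports its own gradient difference at these two anchors, averaged over its $E$ samples. When the job ends, the server combines the reports by the rule of that window, producing $\hat g_{\ell,s}$.

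**Algorithm 1 (LADDER).** *Input:* $n=2^h$, phases numbered $-n,\dots,n-1$, their rules, and a step size $\gamma$.

1. Set $\theta_0=0$. In phases $-n,\dots,-1$, collect averaged gradients at $\theta_0$ and combine them into $\hat g_{\rm init}$.
2. For $k=0,\dots,n-1$:
   - If $k>0$, open job $(\ell,k)$ for every $\ell$ with $2^\ell\mid k$.
   - Run phase $k$ for all open jobs.
   - Put $s_0=k$ and $s_{\ell+1}=\mathrm{prev}_\ell(s_\ell)$ until reaching $0$.
   - Set $v_k=\hat g_{\rm init}+\sum_{\ell:s_\ell>0}\hat g_{\ell,s_\ell}$ and $\theta_{k+1}=\theta_k-\gamma v_k$.
3. Return a uniformly random one of $\theta_0,\dots,\theta_{n-1}$.

Since $s_\ell-s_{\ell+1}\in\{2^\ell,2^{\ell+1}\}$, we have $k-s_\ell\ge2^\ell-1$. Every job used in $v_k$ has therefore finished. At most one job per level is open at a time, so $O(\log 2n)$ anchors suffice.

## 4. Theoretical Analysis

We state the assumptions, then the upper bound, the lower bound and the resulting minimax rates. All proofs are in Appendix C. The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants.

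### 4.1 Assumptions

Write $Z(\theta)=(\nabla f_a(\theta))_{a\in\Omega}$.

**Assumption 4.1 (Smoothness).** $\|Z(\theta)-Z(\theta')\|_\star\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.

**Assumption 4.2 (Initialization).** $F(0)-\inf F\le\Delta$ and $\|Z(0)\|_\star^2\le2L\Delta$.

**Assumption 4.3 (Local gradients).** Each $g_a(\theta,\xi)$ is unbiased for $\nabla f_a(\theta)$, with variance at most $\sigma_L^2$.

For $\star=\infty$, Assumption 4.1 says that every local loss is $L$-smooth, as in Xu and Li. For $\star=2$ it is mean-square smoothness. We assume no global bound on gradients, client heterogeneity or task drift. The minimax error of a schedule is
$$\mathrm{Err}=\inf_{\text{learners}}\ \sup_{d,\ \text{instances}}\ \mathbb E\|\nabla F(\hat\theta)\|^2 .$$
Returning $0$ gives $\mathrm{Err}\le2L\Delta$. Our algorithms do this whenever it already meets the claimed bound.

### 4.2 Task-Uniform Convergence of LADDER

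**Theorem 4.4 (Upper bound).** *For every schedule and every $\kappa\ge0$, LADDER with suitable inputs and $Q=O(\log 2R_\kappa)$ satisfies*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\left(\frac{L\Delta\log(2R_\kappa)}{R_\kappa}+\frac{\sigma_L^2\log^2(2R_\kappa)}{E\kappa^2}\right).$$
*The last term is read as zero when $\sigma_L=0$.*

**Implications.** Heterogeneity and drift leave no residual. The recurrence plays the role of the iteration count of gradient descent on the all-task loss.

### 4.3 Optimality for Every Schedule

**Theorem 4.5 (Lower bound).** *For every schedule and every $\kappa\ge0$,*
$$\mathrm{Err}\ge c\min\left\{\frac{L\Delta}{R_\kappa\log(2R_\kappa)},\ \frac{\sigma_L^2}{E\kappa^2}\right\},$$
*where the second entry is omitted for $\kappa=0$. The denominator $R_\kappa\log(2R_\kappa)$ may be replaced*

- *(a) by $R_\kappa$, if the schedule is deterministic;*
- *(b) by $W\pi_\kappa(I_1)$, if $[T]$ is partitioned into windows $I_1,\dots,I_W$ with the same law.*

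*These bounds hold even if the learner sees the realized schedule in advance.*

**Corollary 4.6 (Minimax rate).** *For every schedule, if $\sigma_L=0$ then*
$$\frac{cL\Delta}{R_0\log(2R_0)}\le\mathrm{Err}\le\frac{CL\Delta\log(2R_0)}{R_0}.$$
*If $\sigma_L>0$, then $c\,\Phi/\log(2T)\le\mathrm{Err}\le C\,\Phi\log^2(2T)$, where*
$$\Phi=\inf_{\kappa>0}\left\{\frac{L\Delta}{R_\kappa}+\frac{\sigma_L^2}{E\kappa^2}\right\}.$$

**Theorem 4.7 (Exact rate for deterministic schedules).** *Let $\star=2$ and $\sigma_L=0$. For every deterministic schedule,*
$$\mathrm{Err}\asymp\frac{L\Delta}{R_0},\qquad R_0=\min_{I_1,\dots,I_W}\sum_j\min\{|I_j|,\mu(I_j)^{-1/2}\}.$$

**Implications.** Up to logarithms, a schedule affects non-convex optimization only through how well its windows estimate a mean. In Theorem 4.7 a shortest-path computation gives the optimal rate up to a constant. The learner in that theorem uses a very large number of queries, so its role is to identify the information limit.

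**Remark 4.8 (Relation to prior lower bounds).** Our instance is a chain of hidden directions, following Carmon et al. (2020), with noise placed at the frontier as in Arjevani et al. (2023). Distributed versions usually give each direction to particular owners (Arjevani and Shamir, 2015; Zhou and Gu, 2019). Peng et al. (2026) instead spread a weak signal over all components, which settles the ordinary finite-sum problem under individual smoothness. We obtain the encoding of each direction by duality from the estimation problem of its window. This is what lets one construction match the upper bound on every schedule.

### 4.4 Intuitions and Proof Sketch

**Upper bound.** A gradient difference across $r$ steps is at most about $r$ times a one-step difference. The next $r$ phases estimate it with relative error $1/r$. Every scale thus contributes comparably, and summing over scales costs a logarithm.

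**Removing the logarithm.** A learner with many queries can search the span of the gradients it has seen, so only errors outside that span matter. We split these errors by the time at which each direction is discovered. The pieces are orthogonal, and Hardy's inequality sums them without a logarithm.

**Lower bound.** A window of precision $\pi$ admits shares of size about $\pi$ whose average is a unit vector that the window is unlikely to reconstruct. This is an approximate linear secret-sharing scheme, in the spirit of Karchmer and Wigderson (1993). Switching such shares on smoothly, at gradient scale $\epsilon$, uses about $\pi\epsilon^2/L$ of the gap. Covering the timeline uses about $R\epsilon^2/L$, which gives $\epsilon^2\approx L\Delta/R$.

## 5. Worked Schedules

In this section $\star=\infty$. In the *standard FDIL model*, a fixed order names one task for each round, and $N$ of the $M$ clients are sampled uniformly without replacement.

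**Proposition 5.1 (Any task order).** *Suppose task $i$ occupies $T_i$ rounds of a window $I$, and $K_0$ tasks are absent from $I$. With $q_i=(1-N/M)^{T_i}$,*
$$\frac1{\pi_0(I)^2}\asymp\frac{K_0^2}{K^2}+\frac1{K^2M}\sum_{i:T_i>0}\frac{q_i}{1-q_i}.$$

This makes the noiseless rate in Corollary 4.6 explicit for every task order.

**Corollary 5.2 (One pass).** *If each task occupies a single interval of rounds, then $\mathrm{Err}\asymp L\Delta$ for all $T,N,E$. The lower bound holds with exact gradients of norm $O(\sqrt{L\Delta})$.*

These instances satisfy the assumptions of Xu and Li with constants independent of $T$. Their $O(\sqrt{E/(NT)})$ rate can thus describe only the vanishing part of their bound. Some residual is unavoidable for every learner in our model.

**Corollary 5.3 (Rotation).** *Suppose the tasks appear cyclically, for $H$ rounds each. If $T\ge KH+KM/N+\sigma_L^2/(NEL\Delta)$, then*
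$$\mathrm{Err}\asymp\frac{L\Delta}{T}\left(KH+\frac{\sqrt{KM}}N\right)+\sqrt{\frac{L\Delta\sigma_L^2}{NET}},$$
*and LADDER attains this rate.*

The costs of task order, partial participation and gradient noise add. The first is $L\Delta$ divided by the number of cycles, so longer visits do not reduce it. A bound based on return times would have $KM/N$ in place of $\sqrt{KM}/N$.

**Proposition 5.4 (Correlated participation).** *For every integer $s\ge2$ there are two i.i.d. schedules on $s^6$ equally weighted sources with the following properties. Both select $s^3$ sources per round, with uniform marginals. Both meet every set of weight $\eta$ with probability at least $\sqrt\eta/2$ per round. Yet for $\sigma_L=0$ and $T\ge\sqrt s$, the first has $\mathrm{Err}\le CL\Delta/T$ and the second has $\mathrm{Err}\ge c\,s^{1/4}L\Delta/T$.*

## 6. Conclusion and Limitations

The recurrence of a schedule determines the best task-uniform rate of replay-free learning. Logarithmic gaps remain in general, and the learner that closes them in Theorem 4.7 is not efficient. Optimal rules may be costly to compute for complicated sampling laws, although they are explicit in the standard model.

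Rounds are assumed independent. A dependent random task order is covered path by path, with the worst-case losses allowed to depend on that path. The lower bounds concern gradient access in high dimension. We do not study backward transfer to individual tasks, or the gains available when tasks are known to be similar.

## A. Related Work

### A.1 Continual Learning

Evron et al. (2022) show that cyclic and random orders make forgetting vanish in realizable linear regression. Schliserman et al. (2026) prove local convergence under such orders for homogeneous networks. Chen et al. (2022) prove memory lower bounds for PAC continual learning and study the benefit of several passes. We optimize over all gradient-based learners, separately for each order.

### A.2 Optimization under Restricted Access

Gu et al. (2021) and Wang and Ji (2022) give upper bounds under general client participation. Horváth and Richtárik (2019) do so for arbitrary sampling. Even (2023) obtains rates in terms of Markov hitting times, and Powell and Lyu (2024) use averaged return times for general recurrent sampling. Tyurin (2025) proves tight bounds for arbitrary worker speeds when only the average loss is assumed smooth. In our setting local smoothness lets a learner advance while sources are absent, and $R$ measures how far.

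## B. Lemmas

**Lemma B.1 (Descent).** *If $\theta_{k+1}=\theta_k-\gamma v_k$ starts at $0$ and $\gamma\le1/(4L)$, then*
$$\sum_k\|\nabla F(\theta_k)\|^2+\frac34\sum_k\|v_k\|^2\le\frac{2\Delta}\gamma+\sum_k\|v_k-\nabla F(\theta_k)\|^2 .$$

*Proof.* Since $F$ is $L$-smooth,
$$F(\theta_{k+1})\le F(\theta_k)-\tfrac\gamma2\big(\|\nabla F(\theta_k)\|^2+(1-L\gamma)\|v_k\|^2-\|v_k-\nabla F(\theta_k)\|^2\big).$$
Sum over $k$. ∎

**Lemma B.2 (Phases).** *There are $\lfloor R_\kappa/2\rfloor$ consecutive phases such that every run of $r$ of them has a rule with $e(w)\le1/r$ and $\kappa\nu(w)\le1$.*

*Proof.* Let $R(t)$ be the recurrence of the first $t$ rounds, with $R(0)=0$. Appending a window to a partition gives
$$R(t)-R(s)\le\min\{t-s,\ \pi_\kappa((s,t])\}.$$
Let $t_k$ be the first time with $R(t_k)\ge2k$. Then $R(t_k)<2k+1$, so $\pi_\kappa((t_k,t_{k+r}])>2r-1\ge r$. Take the phases $(t_{k-1},t_k]$. ∎

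For a set $O$ of observations, define
$$\mathrm{res}_\kappa(z,O)^2=\min_w\Big\{\Big\|\sum_{O}w_{t,a}z_a-\bar z\Big\|^2+\kappa^2\|w\|^2\Big\}.$$
This is at most $\|\bar z\|^2$ and does not increase as $O$ grows. A **secret** is a family with $\|\bar z\|=1$. Its **price** is $\|z\|_\star\ge1$. With $\kappa$ fixed, $O$ **reveals** the secret if $\mathrm{res}_{3\kappa}(z,O)^2<1/2$. A window $I$ reveals it if $O_I$ does.

**Lemma B.3 (Secrets).** *If $\pi=\pi_\kappa(I)<\infty$, there are an integer $k\ge1$ and a secret of price at most $3\pi/k$ that $I$ fails to reveal with probability at least $2^{-k}$.*

*Proof.* Consider the payoff
$$\mathbb E\Big[\Big\|\sum_{O_I}w_{t,a}z_a-\bar z\Big\|^2+\kappa^2\|w\|^2\Big],\qquad \|z\|_\star\le\pi .$$
It is convex in the rule $w$ and affine in the Gram matrix of $z$, which ranges over a compact convex set. Its maximum over $z$ is $\pi^2e(w)^2+\kappa^2\nu(w)^2$, which is at least $1$ by (1). By the minimax theorem, a single $z$ has payoff at least $1$ against every rule. Hence $Y=\mathrm{res}_\kappa(z,O_I)$ satisfies $\mathbb EY^2\ge1$.

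Some $k\ge1$ has $\mathbb P(Y\ge k/3)\ge2^{-k}$, since otherwise
$$\mathbb EY^2\le\tfrac19\Big(1+\sum_{k\ge1}(2k+1)2^{-k}\Big)=\tfrac23 .$$
Put $\delta=k/3$, so that $1/3\le\delta\le\|\bar z\|$. Write $z_a=\zeta_a\bar z+z_a^\perp$ with $z_a^\perp\perp\bar z$, and set
$$z_a'=\zeta_a\,\bar z/\|\bar z\|+z_a^\perp/\delta .$$
Since $\sum_ap_a\zeta_a=1$ and $\sum_ap_az_a^\perp=0$, this is a secret. Its price is at most $\pi/\delta$.

Suppose $Y\ge\delta$. For any weights $w$, put $\lambda=\sum w_{t,a}\zeta_a$. Then
$$\Big\|\sum w_{t,a}z_a^\perp\Big\|^2+\kappa^2\|w\|^2\ge\lambda^2\delta^2 .$$
This is trivial for $\lambda=0$, and otherwise follows by using $w/\lambda$ in the definition of $Y$. Because $9\ge\delta^{-2}$, the objective defining $\mathrm{res}_{3\kappa}(z',O_I)^2$ is at least $(1-\lambda)^2+\lambda^2\ge1/2$. ∎

The next lemma is a time-inhomogeneous form of a classical renewal bound (Marshall and Proschan, 1972).

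**Lemma B.4 (Repeated revelation).** *Fix a secret. Let $X$ be the largest number of disjoint subwindows of $I$ that each reveal it. If $\mathbb P(X=0)>0$, then $\mathbb E2^X\le1/\mathbb P(X=0)$.*

*Proof.* Let $I$ end at $t_1$. Let $S(s,t)$ be the probability that $(s,t]$ does not reveal the secret, and let $X_s$ be the count for $(s,t_1]$. Independence gives $S(s,t_1)\le S(s,t)S(t,t_1)$.

We show $\mathbb E2^{X_s}\le1/S(s,t_1)$ by backward induction. The case $s=t_1$ is trivial. The count is attained greedily, so condition on the first revealing time $t$. With $S_*=S(s,t_1)$,
$$\mathbb E2^{X_s}\le S_*+\sum_{t=s+1}^{t_1}\big(S(s,t-1)-S(s,t)\big)\frac{2S(s,t)}{S_*}\le S_*+\frac{1-S_*^2}{S_*}=\frac1{S_*}.$$
The second inequality uses $2y(x-y)\le x^2-y^2$. ∎

## C. Complete Proofs

### C.1 Proof of Theorem 4.4

We prove a more general bound, which Corollary 5.3 also uses.

**Proposition C.1.** *Suppose that, for $0\le\ell\le h$, each run of $2^\ell$ phases has a rule with $e(w)\le\beta_\ell2^{-\ell}$ and $\nu(w)\le\nu_\ell$. Put $\beta=1+\sum_\ell\beta_\ell$ and $\nu=\sum_\ell\nu_\ell$. With $\gamma=1/(4\beta L)$,*
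$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{14\beta L\Delta}n+\frac{12\nu^2\sigma_L^2}E .$$

*Proof.* If $\beta>n$, return $0$. Otherwise let $S=\sum_{k<n}\mathbb E\|v_k\|^2$.

A job's anchors are fixed when it opens, and the schedule in its window is independent of the past. Given both, the noises in its reports are independent and centered. The mean squared error of job $(\ell,s)$ is therefore at most
$$\beta_\ell^24^{-\ell}L^2\,\mathbb E\|\theta_s-\theta_{\mathrm{prev}_\ell(s)}\|^2+4\nu_\ell^2\sigma_L^2/E .$$

Each map $\mathrm{prev}_\ell$ is at most two-to-one, so a job of level $\ell$ is used in at most $2^\ell$ steps. Also,
$$\|\theta_s-\theta_{\mathrm{prev}_\ell(s)}\|^2\le2^{\ell+1}\gamma^2\sum_{u=\mathrm{prev}_\ell(s)}^{s-1}\|v_u\|^2,$$
and each $u$ lies in at most two such ranges at level $\ell$. Summed over all steps, the mean squared errors at level $\ell$ total at most
$$4\beta_\ell^2L^2\gamma^2S+4n\nu_\ell^2\sigma_L^2/E .$$
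Only levels $\ell<h$ occur. For $\hat g_{\rm init}$ the corresponding total is at most $2\beta_h^2L\Delta/n+n\nu_h^2\sigma_L^2/E$.

The targets of the terms in $v_k$ telescope to $\nabla F(\theta_k)$. Minkowski's inequality gives
$$\Big(\sum_k\mathbb E\|v_k-\nabla F(\theta_k)\|^2\Big)^{1/2}\le\tfrac12\sqrt S+2\nu\sigma_L\sqrt{n/E}+\beta\sqrt{2L\Delta/n}.$$
The square of the right side is at most $\frac34S+12n\nu^2\sigma_L^2/E+6\beta^2L\Delta/n$. Insert this in Lemma B.1, cancel $\frac34S$, divide by $n$, and use $\beta\le n$. ∎

For Theorem 4.4, return $0$ if $R_\kappa<4$. Otherwise let $n$ be the largest power of two with $n\le R_\kappa/4$. Apply Proposition C.1 to the phases of Lemma B.2, with $\beta_\ell=1$ and $\nu_\ell=1/\kappa$. When $\sigma_L=0$ the noise terms are absent. ∎

### C.2 Proof of Theorem 4.5

**Step 1: A sequence of secrets that outlasts the schedule.** Split $\Omega$ into $\Omega_0$ and $\Omega_1$, each of weight at least $1/3$. This is possible because all $p_a\le1/2$. Within each round, order the available sources with those of $\Omega_0$ first. Call the $E$ calls of one source a *step*. We let each step see all earlier steps, which only helps the learner.

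Given a sequence of secrets, the schedule alone determines when they *fall*, as follows. The first secret is active from the first step. An active secret falls at the first step by which the observations since its activation, inclusive, reveal it. The next secret becomes active at that same step.

Fix a unit vector $u$. The constant secret $z_a=u$ has price $1$. The secret $z_a=u\,\mathbf 1\{a\in\Omega_i\}/p(\Omega_i)$ has price at most $3$, and it can fall only at a step of $\Omega_i$. A *gadget* for a secret $z$ consists of $z$, then the secret of $\Omega_1$, then the secret of $\Omega_0$. Its total price is at most seven times that of $z$.

Our sequence is one constant secret followed by gadgets. Let $\rho_i$ be the round in which the first secret of gadget $i$ falls, with $\rho_0=0$. By the ordering within rounds, gadget $i+1$ becomes active only after round $\rho_i$. Thus, whenever $\rho_{i+1}$ is finite,
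$$(\rho_i,\rho_{i+1}]\ \text{ reveals the first secret of gadget } i+1. \tag{3}$$

Take an optimal partition in (1). Split every window that is charged its length into single rounds. The total charge is unchanged, and there are at most $R_\kappa$ windows. Put $b=\lceil\log_2(4R_\kappa)\rceil$ and allot gadgets in time order:

- A single round gets two gadgets for the constant secret.
- Any other window gets $k+b$ gadgets for its secret from Lemma B.3.

By Lemma B.4 and Markov's inequality, $\mathbb P(X\ge k+b)\le2^{-b}$ in the second case. So with probability at least $3/4$, every window contains fewer disjoint revealing subwindows than it has gadgets. On this event, (3) and induction show that the last gadget of each window has $\rho_i$ beyond the end of that window. In particular, the last secret never falls. The total price $\Sigma$ of the sequence satisfies
$$\Sigma\le1+21(1+b)R_\kappa .$$

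In case (a), the event in Lemma B.3 has probability one. One gadget then suffices for each window of the second kind, and $\Sigma\le CR_\kappa$.

In case (b), use $8Wk$ gadgets for the common secret. Lemma B.4 and Jensen's inequality give $\mathbb EX\le k$ for each window. At most $W$ of the disjoint windows in (3) cross a boundary. By Markov's inequality, the last secret falls with probability at most $1/7$. Here $\Sigma\le CW\pi_\kappa(I_1)$.

It remains to prove $\mathrm{Err}\ge c\min\{L\Delta/\Sigma,\ \sigma_L^2/(E\kappa^2)\}$.

**Step 2: The losses.** Let the secrets be $z^1,\dots,z^J$, with prices $c_j$. Only their Gram matrices matter, so take $z_a^j\in\mathbb R^{|\Omega|}$. Put $r_j=\sum_ic_i2^{-|i-j|}$. Then
$$r_j\ge c_j\ge1,\qquad \tfrac12\le r_{j+1}/r_j\le2,\qquad \sum_jr_j\le3\Sigma .$$

Let $G_1,\dots,G_J$ be independent $D\times|\Omega|$ matrices with i.i.d. $\mathcal N(0,1/D)$ entries. Set
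$$v_{j,a}=G_jz_a^j,\qquad \bar v_j=G_j\bar z^j,\qquad u_j=\bar v_j/\|\bar v_j\| .$$
Let $\mathcal G$ be the event that $\|v_{j,a}\|\le2\|z_a^j\|$ and $\frac12\le\|\bar v_j\|\le2$ for all $j,a$. Its probability tends to one as $D\to\infty$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^D)^J$, define
$$s_j=\sqrt{1+\|x_j\|^2/r_j^2},\qquad y_j=\frac{x_j}{r_js_j},\qquad\alpha_j=\langle u_j,y_j\rangle,\qquad\alpha_0=1 .$$
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put
$$\varphi_a(x)=\sum_{j=1}^Jr_j\Big[\frac{s_j}{50}-\chi(\alpha_{j-1})\big(2+\langle v_{j,a},y_j\rangle\big)\Big],\qquad\bar\varphi=\sum_ap_a\varphi_a .$$
The following three properties hold on $\mathcal G$.

*Initialization.* Since $\|y_j\|<1$, we have $0\le2+\langle\bar v_j,y_j\rangle\le4$. Hence $\bar\varphi(0)-\inf\bar\varphi\le12\Sigma$. The first secret is constant, so $\|\nabla\varphi_a(0)\|=\|\bar v_1\|\le2$.

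*Smoothness.* The map $x\mapsto x/\sqrt{1+\|x\|^2}$ and its first two derivatives are bounded independently of dimension. The $j$th summand depends only on $(x_{j-1},x_j)$, and its Hessian has norm at most $C(1+\|v_{j,a}\|)/r_j$. With $x_0=x_0'=0$, it follows that
$$\|\nabla\varphi_a(x)-\nabla\varphi_a(x')\|^2\le C\sum_j\frac{1+\|z_a^j\|^2}{r_j^2}\big(\|x_{j-1}-x_{j-1}'\|^2+\|x_j-x_j'\|^2\big).$$
Taking the maximum or the weighted average over $a$ gives Assumption 4.1 with a universal constant $C_1$.

*Large gradient.* If $\alpha_J<0.9$, then
$$\|\nabla\bar\varphi(x)\|\ge0.006. \tag{4}$$
To see this, take the first $j$ with $\alpha_j<0.9$ and drop the index $j$. Since $\chi(\alpha_{j-1})=1$,
$$\nabla_{x_j}\bar\varphi=\frac y{50}-\tau\,\frac{u-\alpha y}s,\qquad \tau=\|\bar v_j\|+\frac{r_{j+1}}{r_j}\chi'(\alpha)\big(2+\langle\bar v_{j+1},y_{j+1}\rangle\big)\ge\frac12 .$$
The second term of $\tau$ is absent if $j=J$. Put $\omega=50\tau/s\ge25/s$ and $g=50\nabla_{x_j}\bar\varphi=y-\omega(u-\alpha y)$. The component of $g$ along $u$ is $\alpha-\omega(1-\alpha^2)$. Its orthogonal component has norm $|1+\omega\alpha|\sqrt{1-\alpha^2-s^{-2}}$. There are four cases.

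- If $\alpha\ge0$ and $s^2\ge10$, the orthogonal component has norm at least $0.3$.
- If $\alpha\ge0$ and $s^2<10$, then $\omega>7.9$, and the component along $u$ is below $-0.6$.
- If $\alpha<0$ and $\omega\ge1/2$, the component along $u$ has size at least $|\alpha|+(1-\alpha^2)/2\ge1/2$.
- If $\omega<1/2$, then $s>50$ and $\|y\|>0.99$. Since $\|u-\alpha y\|\le1$, we get $\|g\|\ge0.49$.

In every case $\|g\|\ge0.3$, which proves (4).

**Step 3: The oracle.** A sample consists of independent vectors $\xi_1,\dots,\xi_J\sim\mathcal N(0,9E\kappa^2I_D/D)$. At a point $x$, let $j(x)$ be the largest $j\le J$ with $\alpha_{j-1}>0.8$. The oracle returns the formula for $\nabla\varphi_a(x)$ with $v_{j(x),a}$ replaced by $v_{j(x),a}+\xi_{j(x)}$, keeping all $u_j$ fixed. That formula is affine in $v_{j(x),a}$, with a linear part of bounded norm. So the oracle is unbiased, with variance at most $CE\kappa^2$.

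Now set
$$f_a(\theta)=\frac{C_1\epsilon^2}L\,\varphi_a\Big(\frac{L\theta}{C_1\epsilon}\Big),\qquad\epsilon^2=c\min\Big\{\frac{L\Delta}\Sigma,\frac{\sigma_L^2}{E\kappa^2}\Big\},$$
and scale the oracle accordingly. Gradients are multiplied by $\epsilon$. For small $c$, Assumptions 4.1–4.3 hold on $\mathcal G$.

**Step 4: The learner cannot pass a secret that has not fallen.** Fix the learner's coins and a realized schedule on which the last secret never falls. At each step, let $j$ be the first secret that has not fallen by the end of that step. Consider a simulated oracle that answers as though $\alpha_i\le0.8$ for all $i\ge j$. Its answers depend only on the query, on $G_i$ and $\xi_i$ for $i<j$, and on $G_jz_a^j+\xi_j$.

Fix a simulated query point, or the final output, and a secret $i$ that has not fallen by the end of the corresponding step. The point depends on $G_i$ only through the vectors $G_iz_a^i+\xi_i$ from a set $O$ of steps that does not reveal $z^i$.

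Apply Gaussian linear regression to each of the $D$ rows. The $E$ calls of a step average to one observation with noise variance $9\kappa^2/D$ per row. We obtain $\bar v_i=m+m'$, where
$$m\sim\mathcal N\big(0,(1-\delta^2)I_D/D\big),\qquad m'\sim\mathcal N\big(0,\delta^2I_D/D\big),\qquad\delta^2=\mathrm{res}_{3\kappa}(z^i,O)^2\ge\tfrac12,$$
and $m'$ is independent of the point. Hence
$$\alpha_i\le\frac{\|m\|+|\langle m',y_i\rangle|}{\|\bar v_i\|}\le\frac1{\sqrt2}+o(1)$$
with probability tending to one as $D\to\infty$, uniformly over learners.

There are at most $QE|\Omega|T+1$ points and $J$ secrets, and neither number depends on $D$. With probability tending to one, all these $\alpha_i$ are therefore below $0.8$. On that event the real and simulated runs agree, by induction on the calls, and the output has $\alpha_J<0.8$.

For large $D$, Step 1 and (4) now give $\|\nabla F(\hat\theta)\|\ge0.006\,\epsilon$ with probability at least $1/2$, conditionally on $\mathcal G$. Some fixed instance in $\mathcal G$ thus has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\epsilon^2$. We conditioned on the schedule, so knowing it in advance does not affect the argument. ∎

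### C.3 Proof of Corollary 4.6

For $\sigma_L=0$, take $\kappa=0$ in Theorems 4.4 and 4.5. For $\sigma_L>0$, the upper bound follows from Theorem 4.4 and $R_\kappa\le T$. For the lower bound, choose $\kappa$ with $\sigma_L^2/(E\kappa^2)=\Phi/2$. The definition of $\Phi$ forces $L\Delta/R_\kappa\ge\Phi/2$, and Theorem 4.5 applies. ∎

### C.4 Proof of Theorem 4.7

The formula for $R_0$ follows from (2), and the lower bound is Theorem 4.5(a). For the upper bound, assume $R_0\ge4$ and put $n=\lfloor R_0/4\rfloor$. Lemma B.2 gives phases $1,\dots,2n$ such that any $r$ consecutive ones miss weight at most $r^{-2}$. Put $\gamma=1/(4L)$ and $B(x)=\sqrt{2L\Delta}+L\|x\|$, so that $\|Z(x)\|_2\le B(x)$.

**The learner.** Start from $\mathcal X_1=\{0\}$. In phase $k\le n$, query every point of $\mathcal X_k$ at every available source. Let $V_k$ be the span of all gradients received so far. Let $\mathcal N_k\ni0$ be a finite $\sqrt{L\Delta/n}$-net of the ball in $V_k$ of radius $\max_{\mathcal X_k}B$. Set
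$$\mathcal X_{k+1}=\{x-\gamma v:x\in\mathcal X_k,\ v\in\mathcal N_k\}\supseteq\mathcal X_k .$$
The sizes of these sets can be bounded independently of $d$.

In the last $n$ phases, query all of $\mathcal X_n$. Let $\hat g(x)$ be the sum of $p_a\nabla f_a(x)$ over the sources seen in those phases. By Cauchy–Schwarz, $\|\hat g(x)-\nabla F(x)\|\le B(x)/n$. Output a minimizer $\hat\theta$ of $\|\hat g(x)\|+B(x)/n$ over $\mathcal X_n$. Then
$$\|\nabla F(\hat\theta)\|\le\min_{x\in\mathcal X_n}\big\{\|\nabla F(x)\|+2B(x)/n\big\}. \tag{5}$$

**A good candidate exists.** Let $P_k$ be the orthogonal projection onto $V_k$. Define $x_1=0$ and $x_{k+1}=x_k-\gamma v_k$, where $v_k\in\mathcal N_k$ is nearest to $P_k\nabla F(x_k)$. Then $x_k\in\mathcal X_k$ and
$$\|v_k-\nabla F(x_k)\|^2\le L\Delta/n+\|(I-P_k)\nabla F(x_k)\|^2. \tag{6}$$

Put $Y_1=Z(0)$ and $Y_u=Z(x_u)-Z(x_{u-1})$ for $u\ge2$, so that $\nabla F(x_k)=\sum_{u\le k}\bar Y_u$. Let $\Pi_j=P_j-P_{j-1}$ for $2\le j\le n$, and let $\Pi_{n+1}=I-P_n$. These projections are mutually orthogonal.

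If source $a$ appears in one of the phases $u,\dots,j-1$, then $Y_{u,a}\in V_{j-1}$, so $\Pi_jY_{u,a}=0$. The other sources have weight at most $(j-u)^{-2}$. Cauchy–Schwarz gives
$$\|\Pi_j\bar Y_u\|\le\frac{\|\Pi_jY_u\|_2}{j-u}\qquad(u<j).$$
Hardy's inequality, in dual form, states that $\sum_{i\ge1}(\sum_{r\ge i}b_r/r)^2\le4\sum_rb_r^2$. With $S=\sum_{k\le n}\|v_k\|^2$, it yields
$$\begin{aligned}
\sum_{k\le n}\|(I-P_k)\nabla F(x_k)\|^2
&\le\sum_j\sum_{k<j}\Big(\sum_{u\le k}\frac{\|\Pi_jY_u\|_2}{j-u}\Big)^2\\
&\le4\sum_j\sum_{u<j}\|\Pi_jY_u\|_2^2\ \le\ 4\sum_{u\le n}\|Y_u\|_2^2\ \le\ 8L\Delta+\frac S4 .
\end{aligned}$$

Combining this with (6) and Lemma B.1 gives
$$\sum_{k\le n}\|\nabla F(x_k)\|^2+\frac S2\le17L\Delta .$$
So some $k\le n$ has $\|\nabla F(x_k)\|^2\le17L\Delta/n$. Moreover $L\|x_k\|\le\frac14\sqrt{nS}\le\frac32\sqrt{nL\Delta}$. By (5), $\|\nabla F(\hat\theta)\|^2\le100L\Delta/n$. Finally, $n\ge R_0/8$. ∎

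### C.5 Proofs for Section 5

**Proposition 5.1.** For the upper bound on the error, use the rule of Horvitz and Thompson (1952). Each observed client of task $i$ gets total weight $1/(KM(1-q_i))$, split equally among its observations.

Absent tasks cause a bias of at most $K_0/K$. Present tasks contribute independent centered errors. Within task $i$, the inclusion indicators are exchangeable and nonpositively correlated, so their covariance matrix has norm at most $2q_i(1-q_i)$. Therefore
$$e(w)^2\le\frac{K_0^2}{K^2}+\frac2{K^2M}\sum_{i:T_i>0}\frac{q_i}{1-q_i}. \tag{7}$$

For the lower bound, take orthonormal vectors $u_0$, $u_i$ and $u_{i,m}$. Let $z=u_0$ on absent tasks and $z_{i,m}=(u_i+u_{i,m})/\sqrt2$ on present ones. If $s\ge1$ clients of task $i$ are seen, the squared distance from that task's mean to their span is
$$\frac{(1-s/M)^2}{2(1+s)}+\frac{1-s/M}{2M}\ge\frac14\Big(\frac1s-\frac1M\Big).$$
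Since $\mathbb Es=M(1-q_i)$, Jensen's inequality and orthogonality show that every rule has
$$e(w)^2\ge\frac{K_0^2}{K^2}+\frac1{4K^2M}\sum_{i:T_i>0}\frac{q_i}{1-q_i}. \tag{8}$$
∎

**Corollary 5.2.** Cut the timeline after $\lfloor K/2\rfloor$ tasks. Each of the two windows surely misses a fixed set of weight at least $1/3$, so $R_0\le6$. Apply Theorem 4.5 with $\kappa=0$. Its construction has $\Sigma=O(1)$ and $\|\nabla\varphi_a\|\le C\Sigma$, which gives the gradient bound. ∎

**Corollary 5.3.** *Upper bound.* Use phases of $b$ rounds, where $b$ is the least positive multiple of $KH$ with $b\ge\sqrt{T\sigma_L^2/(NEL\Delta)}$. If $2b>T$, return $0$. Otherwise take a power of two $n$ with $T/(4b)<n\le T/(2b)$.

In a run of $2^\ell$ phases, each source is observed a binomial number $Y$ of times, with mean $x_\ell=2^\ell bN/(KM)$. It is missed with probability $q\le e^{-x_\ell}$. By (7) we may take
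$$\beta_\ell=\frac{\sqrt{2KM}}{bN}\cdot\frac{x_\ell}{\sqrt{e^{x_\ell}-1}} .$$
The $x_\ell$ double with $\ell$, so $\beta\le1+C\sqrt{KM}/(bN)$.

Next, $1-q\ge\frac12\min\{x_\ell,1\}$ and $\mathbb E[1/(Y+1)]\le1/x_\ell$. Hence
$$\mathbb E\big[\mathbf 1\{Y>0\}/Y\big]\le\min\{1-q,\ 2/x_\ell\}\le8(1-q)^2/x_\ell .$$
This allows $\nu_\ell^2=8/(2^\ell bN)$, so $\nu^2\le C/(bN)$. Proposition C.1 gives the claimed rate.

*Lower bound.* We treat the three terms separately.

1. Full client participation only helps the learner, and it makes the schedule deterministic. Cutting each cycle in two gives $R_0\le6\lceil T/(KH)\rceil$. Theorem 4.5(a) yields the first term.
2. We may assume $\sqrt{KM}/N\ge KH$, which implies $M\ge2HN$. Use windows of $\lfloor M/(2HN)\rfloor$ cycles, extending the horizon to complete the last one. Then $q_i\ge1/2$, so (8) gives $\pi_0\le2\sqrt{KM}$. There are at most $5TN/(KM)$ windows. Theorem 4.5(b) yields the second term.
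3. Make all sources identical. Arjevani et al. (2023, Theorem 3) show that, for $\epsilon\le c\sqrt{L\Delta}$, any randomized method needs $cL\Delta\sigma_L^2/\epsilon^4$ samples to reach $\mathbb E\|\nabla F\|\le\epsilon$. This holds even if each sample is evaluated at any fixed number of points. Only $NET$ samples are drawn, which yields the third term. ∎

**Proposition 5.4.** The first schedule samples $s^3$ sources uniformly. It meets a nonempty set of weight $\eta$ with probability at least $1-e^{-\eta s^3}\ge\sqrt\eta/2$, since $\eta\ge s^{-6}$. The upper-bound argument for Corollary 5.3, with $K=H=1$, $M=s^6$ and $N=s^3$, gives $\mathrm{Err}\le CL\Delta/T$.

For the second schedule, identify the sources with labelings $x\in[s]^6$ of the edges of the complete graph on four vertices. Let $x^{(i)}\in[s]^3$ list the labels at vertex $i$. Each round draws $(i,y)$ uniformly and selects $\{x:x^{(i)}=y\}$.

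Each edge meets two vertices, so Shearer's inequality gives $\prod_i|S^{(i)}|\ge|S|^2$ for the projections of any set $S$. By the AM–GM inequality, a round meets $S$ with probability
$$\frac14\sum_i\frac{|S^{(i)}|}{s^3}\ge\sqrt{p(S)} .$$

Two rounds share a source with probability at most $1/s$. Hence $r=\lfloor\sqrt s\rfloor$ rounds $(i_t,y_t)$ select pairwise disjoint sets with probability at least $1/2$. Take orthonormal vectors $u$ and $u_{i,y}$, and put
$$z_x=\frac1{\sqrt5}\Big(u+\sum_{i=1}^4u_{i,x^{(i)}}\Big).$$
When the selected sets are disjoint, $u-\sum_{t\le r}u_{i_t,y_t}$ is orthogonal to every observed $z_x$. Its norm is $\sqrt{1+r}$, and its inner product with $\bar z$ is $(1-r/s^3)/\sqrt5$. So every rule has $e(w)\ge c/\sqrt r$, that is, $\pi_0\le C\sqrt r$.

Extend the horizon to $W=\lceil T/r\rceil$ complete windows. Theorem 4.5(b) gives $\mathrm{Err}\ge c\sqrt r\,L\Delta/T$, as required. ∎
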